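# The Price of Feedback Delay in Constrained OCO with Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) with $m$ long-term constraints $g(x)+d_t\preceq0$. The arrivals $d_t$ are arbitrary, arrivals and loss gradients are learned $\tau$ slots late, and the benchmark is the sequence of per-slot optimizers. In standard OCO, such a delay acts on the average regret like dividing the horizon by $\tau$. We show that this rule fails here: the regret caused by the arrivals depends on the delay only through $\tau^{2/(m+2)}$. For a fixed unknown convex loss, the dimension-free minimax dynamic regret with $O(\tau)$ queue backlog is
$$\Theta\Big(\sqrt{\tau T}+\tau^{\frac{4}{(m+2)(m+4)}}\,T^{\frac{m+2}{m+4}}\Big).$$
We also determine the minimax rate for every level of loss variation, and find the same effective delay for smooth losses when $m\ge3$ and $\tau\le\sqrt T$. The optimal algorithm uses the wait for feedback to probe neighboring queue states.

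## I. Introduction

In network resource allocation, a controller must serve arriving data at low cost while its information is out of date. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] modeled this as OCO with long-term constraints and a feedback delay of $\tau$ slots. Their algorithm, DTC-OCO, needs only one gradient of each loss. Its regret against the per-slot optimizers is sublinear when these optimizers and the constraints have sublinear accumulated variation.

In the application in [1], however, the constraints vary through an additive arrival vector that is redrawn in every slot. Both variations are then linear in the horizon $T$, even if the loss never changes. The bounds in [1] and their later improvements therefore leave a basic question open: *what does feedback delay cost when the arrivals never settle?*

The classical answer would be to interleave $\tau$ copies of a delay-free algorithm, which is minimax optimal in standard online learning [2]. We show that this is polynomially suboptimal. With $m$ queues, the relevant quantity is the *effective delay*
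$$\tau_m\triangleq\tau^{2/(m+2)}.$$
Our contributions are as follows.

- We propose Probe-and-Replay OCO (PR-OCO). DTC-OCO regularizes toward the decisions made one and $\tau$ slots earlier. PR-OCO instead keeps a separate regularization anchor for each queue state, and trains neighboring states while feedback is in transit.
- For arbitrary arrivals and accumulated loss variation at most $V$, PR-OCO has $O(\tau)$ backlog and dynamic regret of order
$$T\min\Big\{1,\ \Big(\frac{\tau}{T}\Big)^{\frac12}+\Big(\frac{\tau V}{T}\Big)^{\frac13}+\Big(\frac{\tau_m}{T}\Big)^{\frac2{m+4}}+\Big(\frac{\tau_mV}{T}\Big)^{\frac2{m+6}}\Big\}.$$
- We prove a matching lower bound for all $m$, $\tau\le T$, and $V$. It holds for randomized algorithms and has no logarithmic gap.
- For a fixed smooth loss with $m\ge3$ and $\tau\le\sqrt T$, we show that the minimax regret is $\Theta(T(\tau_m/T)^{2/(m+1)})$.

Section II reviews related work and Section III states the problem. Section IV presents the algorithm and the bounds. Section V returns to the network application, and Section VI concludes.

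## II. Related Work

Dynamic regret under time-varying constraints was bounded in [3]–[6] for one-slot delay, and in [1], [7] for longer delays. These bounds grow with the path length of the benchmark. Without predictions, they give no sublinear worst-case guarantee when that path length is linear. For unconstrained OCO, the optimal path-length bound carries a factor $\sqrt\tau$ [8], as the rule of [2] predicts.

Arbitrary additive perturbations were studied in [9] against a static benchmark. Universal scheduling [10] allows arbitrary traffic, but it optimizes a known current cost. Neither work addresses delayed gradients.

Several of our tools are borrowed. Charging the delayed constraint at the current decision comes from [1], the quadratic penalty from augmented Lagrangian methods [11], and restarting from [12]. That spacing $\sqrt\delta$ gives accuracy $\delta$ is classical for convex bodies [13] and parametric programs [14]. Refining cells by visit counts is used in contextual bandits [15], and our accelerated iteration is that of [16]. The lower bound uses Nemirovski's hard function for parallel optimization [17], with local smoothing as in [18]. What we add is the probing schedule that reduces $\tau$ to $\tau_m$, and a proof that no further reduction is possible.

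## III. Constrained OCO with Delay and Arbitrary Arrivals

### A. Problem Formulation

In slot $t=1,\dots,T$, an agent selects $x_t$ from a known compact convex set $\mathcal X_0\subset\mathbb R^n$. It incurs a convex loss $f_t(x_t)$ and faces the long-term constraint function
$$g_t(x)=g(x)+d_t\in\mathbb R^m .$$
The function $g$ is known and has convex components. The vector $d_t$ and one subgradient $\nabla f_t(x_t)$ become available at the start of slot $t+\tau$, where $1\le\tau\le T$. In the lower bounds, the agent also receives $f_t(x_t)$ at that time.

### B. Performance Metrics

Let $x_t^\star$ minimize $f_t$ over $\{x\in\mathcal X_0:g_t(x)\preceq0\}$. The dynamic regret is
$$\mathrm{RE}_{\rm d}(T)=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^\star)].$$
The physical queues follow $q_t=[q_{t-1}+g_t(x_t)]^+$ with $q_0=0$. The *backlog* is $\mathrm{BL}(T)=\max_t\|q_t\|_\infty$. It bounds the accumulated violation of every constraint over every interval, and hence the constraint violation defined in [1].

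## IV. Probe-and-Replay OCO (PR-OCO)

Unmarked norms are Euclidean. The first three assumptions below are among those of [1].

**Assumption 1.** $\|\nabla f_t(x)\|\le D$ on $\mathcal X_0$.

**Assumption 2.** $\|g_t(x)\|\le G$ on $\mathcal X_0$, and for each $t$ some $\tilde x_t\in\mathcal X_0$ has $g_t(\tilde x_t)\preceq-\epsilon\mathbf 1$.

**Assumption 3.** The diameter of $\mathcal X_0$ is at most $R$.

**Assumption 4.** $\sum_{t=2}^T\max_{x\in\mathcal X_0}|f_t(x)-f_{t-1}(x)|\le V$.

The *smooth case* means that, in addition, $f_t\equiv f$ and $\nabla f$ is $(D/R)$-Lipschitz on $\mathcal X_0$. Any smoothness constant can be accommodated by enlarging $D$. The constants $c,C$, and those in asymptotic notation, may depend on $m,D,R,G,\epsilon$, but not on $n,T,\tau,V$.

### A. PR-OCO Algorithm

Fix $x_0\in\mathcal X_0$. By moving a constant from $g$ to $d_t$, assume $g(x_0)=0$, so that $\|d_t\|\le G$. Set $d_t=0$ for $t\le0$. For $t\le\tau$, set $x_t=x_0$ and $Q_t=0$. For $t>\tau$, define the *state* $s_t$ and the virtual queue $Q_t$ by
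$$s_t=Q_{t-1}+d_{t-\tau},\qquad Q_t=[g(x_t)+s_t]^+. \tag{1}$$
The state is known before $x_t$ is chosen. We use the penalty
$$P(x,s)=\frac\gamma2\big\|[g(x)+s]^+\big\|^2,\qquad\gamma=\frac{100DR}{\epsilon^2}.$$

*The table.* Let $r$ be the largest power of two with $r^{m+2}\le\tau$. For $\ell\ge0$, put
$$h_\ell=\frac{\epsilon\,2^{-\ell}}{10\sqrt m},\qquad r_\ell=\min\{2^\ell,r\},\qquad b_\ell=\gamma mh_\ell^2=4^{-\ell}DR .$$
The *cells* of level $\ell\ge1$ are the half-open cubes of the lattice $r_\ell h_\ell\mathbb Z^m$. They are nested and have side at most $h_0$. The *entries* of a cell are its $r_\ell^m$ points of $h_\ell\mathbb Z^m$. Write $\lfloor s\rfloor_\ell$ for $s$ rounded down to $h_\ell\mathbb Z^m$.

Each entry $a$ runs a solver for the loss plus $P(\cdot,a)$. The solver requests gradients at $k_\ell$ *probes* and then returns an *output*. The visits to a cell are grouped into rounds of $\tau$ visits, and the cell is *finished* after $k_\ell+1$ rounds.

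*The decisions.* In slot $t>\tau$, PR-OCO visits the unfinished cell of smallest level $\ell$ that contains $s_t$. Suppose this is visit $i$ of round $j$.

1. If $i\le r_\ell^m$ and $j\le k_\ell$, it plays the $j$th probe of the cell's $i$th entry.
2. Otherwise, it replays the output of the level-$(\ell-1)$ entry $\lfloor s_t\rfloor_{\ell-1}$. If $\ell=1$, it plays any zero of $P(\cdot,s_t)$ in $\mathcal X_0$.

Successive probes of one entry are at least $\tau$ slots apart, and the last round has no probes. Hence every gradient arrives before it is needed. The table is erased after each *epoch* of $H$ slots, while $Q_t$ is kept.

*The solvers.* After receiving the gradient $\nabla_j$ at its probe $z_j$, entry $a$ updates its anchor by
$$u_{j+1}=\arg\min_x\ \langle\nabla_j,x\rangle+P(x,a)+\alpha\|x-u_j\|^2. \tag{2}$$

In the general case, take $k_\ell=16^\ell$ and $\alpha=4^\ell D/(2R)$, and minimize over $\{x\in\mathcal X_0:P(x,a)\le DR\}$. Start from a zero $u_1$ of $P(\cdot,a)$, probe $z_j=u_j$, and output the average of the probes.

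In the smooth case, take $\theta=2^{-\ell}$, $k_\ell=4/\theta$, and $\alpha=\theta D/(2R)$, and minimize over $\mathcal X_0$. Let $u_1=w_1$ be the output of the level-$(\ell-1)$ entry $\lfloor a\rfloor_{\ell-1}$, or a zero of $P(\cdot,a)$ if $\ell=1$. Set
$$z_j=(1-\theta)w_j+\theta u_j,\qquad w_{j+1}=(1-\theta)w_j+\theta u_{j+1},$$
and output $w_{k_\ell+1}$.

### B. Regret and Backlog Bounds

Fix an epoch. Let $f$ be its first loss and $V_e$ the loss variation within it. Define
$$M(s)=\min_{x\in\mathcal X_0}\{f(x)+P(x,s)\},\qquad E(x,s)=f(x)+P(x,s)-M(s)\ge0 .$$
We first show that using a decision at the wrong state costs only the squared distance between the states.

**Lemma 1.** For all $x\in\mathcal X_0$ and $s,a\in\mathbb R^m$,
$$E(x,s)\le2E(x,a)+\gamma\|s-a\|^2.$$

*Proof:* Let $s'=2a-s$. Since $P(x,\cdot)$ is $\gamma$-smooth,
$$P(x,s)+P(x,s')\le2P(x,a)+\gamma\|s-a\|^2.$$
Since $P$ is jointly convex, $M$ is convex, so $M(s)+M(s')\ge2M(a)$. Subtract these inequalities and use $E(x,s')\ge0$. ∎

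Call a cell *safe* if $P(\cdot,a)$ has a zero in $\mathcal X_0$ for every point $a$ of the cell. Comparison with that zero gives
$$P(x,a)\le E(x,a)+DR. \tag{3}$$

**Lemma 2.** Suppose that all cells visited so far are safe. Let $a$ be a level-$\ell$ entry of one of them, with probes $z_1,\dots,z_J$ so far and, once available, output $\hat z$. Then $P(\cdot,a)\le8DR$ at all these points, and
$$\sum_{j\le J}E(z_j,a)\le27k_\ell b_\ell+2V_eJ,\qquad E(\hat z,a)\le b_\ell+2V_e .$$

*Proof:* We suppress $a$ and let $u^\star$ attain $M$.

*General case.* By (3), $u^\star$ is feasible in (2). Strong convexity of (2) and completing the square give
$$\langle\nabla_j,u_j-u^\star\rangle+P(u_{j+1})-P(u^\star)\le\frac{D^2}{4\alpha}+\alpha\big(\|u^\star-u_j\|^2-\|u^\star-u_{j+1}\|^2\big).$$
Also, $f(u_j)-f(u^\star)\le\langle\nabla_j,u_j-u^\star\rangle+2V_e$. Summing and using $P(u_1)=0$, we obtain
$$\sum_{j\le J}E(z_j)\le\frac{k_\ell D^2}{4\alpha}+\alpha R^2+2V_eJ=k_\ell b_\ell+2V_eJ .$$
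The output bound follows by convexity, and $P\le DR$ holds by construction.

*Smooth case.* Here $V_e=0$, and we use induction on $\ell$. For $\ell\ge2$, Lemma 1 gives $E(w_1)\le3b_{\ell-1}=12b_\ell$. For $\ell=1$, we have $E(w_1)\le DR=4b_1$.

Put $\pi_1=P(w_1)$ and $\pi_{j+1}=(1-\theta)\pi_j+\theta P(u_{j+1})$. By convexity, $e_j\triangleq f(w_j)+\pi_j-M\ge E(w_j)$. Let $\lambda_j\le f$ be the linearization of $f$ at $z_j$. Since $w_{j+1}-z_j=\theta(u_{j+1}-u_j)$, smoothness and then (2) give
$$\begin{aligned}e_{j+1}&\le(1-\theta)e_j+\theta\big[\lambda_j(u_{j+1})+P(u_{j+1})+\alpha\|u_{j+1}-u_j\|^2-M\big]\\&\le(1-\theta)e_j+\theta\alpha\big(\|u^\star-u_j\|^2-\|u^\star-u_{j+1}\|^2\big).\end{aligned}$$
Summation by parts yields $e_{j+1}\le12b_\ell(1-\theta)^j+\theta\alpha R^2$, where $\theta\alpha R^2=b_\ell/2$. Thus $e_j\le13b_\ell$ for all $j$, and $E(\hat z)\le(12e^{-4}+\frac12)b_\ell\le b_\ell$.

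To bound the probes, write $E=\Phi+\Psi$ with
$$\Phi(x)=f(x)-f(u^\star)-\langle\nabla f(u^\star),x-u^\star\rangle .$$
Both parts are convex and nonnegative on $\mathcal X_0$, the second by optimality of $u^\star$. The numbers $\psi_j=e_j-\Phi(w_j)$ satisfy $\psi_1=\Psi(u_1)$ and $\psi_{j+1}=(1-\theta)\psi_j+\theta\Psi(u_{j+1})$. Hence $\psi_j\ge\max\{\Psi(w_j),\theta\Psi(u_j)\}$, and so $\Psi(z_j)\le2\psi_j$.

The point $2w_j-z_j$ lies in $\mathcal X_0$, because it equals $w_1$ for $j=1$ and $\theta w_j+(1-\theta)w_{j-1}$ otherwise. Reflecting as in Lemma 1,
$$\Phi(z_j)\le2\Phi(w_j)+\tfrac DR\|z_j-w_j\|^2\le2\Phi(w_j)+b_\ell .$$
Therefore $E(z_j)\le2e_j+b_\ell\le27b_\ell<7DR$. Inequality (3) gives the penalty bound. ∎

**Lemma 3.** Every visited cell is safe, and $\|Q_t\|_\infty\le\epsilon/2$ for all $t$.

*Proof:* Assume both claims before slot $t$. Every point $a$ of the cell visited in slot $t$ satisfies $a\preceq d_{t-\tau}+0.6\epsilon\mathbf 1$. Thus $P(\tilde x_{t-\tau},a)=0$, and the cell is safe.

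Either $P(x_t,s_t)=0$, or Lemma 2 gives $P(x_t,a)\le8DR$ for some $a$ with $\|a-s_t\|_\infty\le h_0$. In both cases, $\|Q_t\|_\infty\le\sqrt{16DR/\gamma}+h_0\le\epsilon/2$. ∎

**Theorem 4.** For any $\tau\le H\le T$, PR-OCO has $\mathrm{BL}(T)\le3G\tau$ and
$$\mathrm{RE}_{\rm d}(T)=O\Big(T\Big(\frac\tau H\Big)^{\frac12}+T\Big(\frac{\tau_m}H\Big)^{\frac2{m+4}}+HV\Big). \tag{4}$$
In the smooth case with $m\ge2$ and $H=T$,
$$\mathrm{RE}_{\rm d}(T)=O\Big(\tau+T\Big(\frac{\tau_m}T\Big)^{\frac2{m+1}}\Big). \tag{5}$$

*Proof:* By (1), $g_t(x_t)\preceq Q_t-Q_{t-1}+d_t-d_{t-\tau}$. Over any interval, each component therefore sums to at most $\epsilon/2+2G\tau\le3G\tau$. Each component of $q_t$ is such an interval sum, which proves the backlog bound.

For $t>\tau$, we have $P(x_t,s_t)=\frac\gamma2\|Q_t\|^2$. Feasibility of $x^\star_{t-\tau}$ gives $P(x_{t-\tau}^\star,s_t)\le\frac\gamma2\|Q_{t-1}\|^2$. Hence
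$$f_t(x_t)-f_t(x_{t-\tau}^\star)\le E(x_t,s_t)+\frac\gamma2\big(\|Q_{t-1}\|^2-\|Q_t\|^2\big)+2V_e .$$
Replacing $f_t(x^\star_{t-\tau})$ by $f_{t-\tau}(x^\star_{t-\tau})$ costs at most $\tau V$ in total. Pairing the first $\tau$ decisions with the last $\tau$ optimizers costs at most $\tau(DR+V)$. Therefore
$$\mathrm{RE}_{\rm d}(T)\le\sum_{t>\tau}E(x_t,s_t)+4HV+\tau DR. \tag{6}$$

Consider a level-$\ell$ cell. By Lemmas 1 and 2, each visit that is not a probe contributes at most $12b_\ell+4V_e$ to the sum in (6). Apart from $4V_e$ per visit, the probes together contribute at most
$$r_\ell^mk_\ell\,(54b_\ell+r_\ell^2b_\ell)\le55\tau k_\ell b_\ell, \tag{7}$$
because $r_\ell^{m+2}\le\tau$. If $N_\ell$ cells of level $\ell$ are visited in an epoch, that epoch contributes at most $4HV_e+79\tau\sum_\ell N_\ell k_\ell b_\ell$.

We bound $N_\ell$ in two ways. First, all states lie in $[-G,2G]^m$, so
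$$\tau N_\ell\le C\tau(2^\ell/r_\ell)^m\le C(\tau+\tau_m2^{m\ell}).$$
Second, a cell of level $\ell\ge2$ is visited only after its parent is finished, and a parent has at most $2^m$ children. Thus $N_\ell\le2^mH/(\tau k_{\ell-1})$, which gives $\tau N_\ell k_\ell\le CH$. This last bound also holds for $\ell=1$, since $\tau\le H$.

Consequently, the epoch contributes at most
$$4HV_e+C\sum_{\ell\ge1}4^{-\ell}\Big(\min\{\tau k_\ell,H\}+\min\{\tau_m2^{m\ell}k_\ell,H\}\Big).$$
For fixed $p>2$ and any $y>0$, geometric summation gives $\sum_\ell4^{-\ell}\min\{y2^{p\ell},H\}=O(H(y/H)^{2/p})$. Taking $k_\ell=16^\ell$ and summing over at most $2T/H$ epochs proves (4). Taking $k_\ell=2^{\ell+2}$ proves (5). ∎

### C. Lower Bounds

Inequality (7) explains the exponent. Training all states within $r$ grid steps takes $r^m$ probes per round, each costing $r^2$ times the target error, and a round can afford $\tau$ times that error.

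To show that this balance is unavoidable, we hide an independent optimization problem at each grid point. The arrivals move almost as a martingale, so that postponing service brings little gain.

**Lemma 5.** Let $k$ be even, let $S,K\ge1$ be integers, and let $0<\delta\le k^{-1/2}$. Put $N=S^m$ if $m\ge3$, and $N=S^{m+1}$ otherwise.

(a) If $\delta\tau_mS^2\le1$ and $KS^m\tau k\le2T$, there is a random instance on which every algorithm with $\mathrm{BL}(T)\le W$ almost surely has
$$\mathbb E\,\mathrm{RE}_{\rm d}(T)\ge K\delta\,(c\tau kS^m-C\tau_mWN).$$

(b) If $K\tau k\le2T$, there is a random instance on which every algorithm has $\mathbb E\,\mathrm{RE}_{\rm d}(T)\ge cK\delta\tau k$.

Both instances are drawn in advance. They have $\epsilon=1$, $G=2\sqrt m$, $D,R\le C$, loss variation at most $(K-1)\delta$, and $C(1+\delta k^2)$-Lipschitz gradients on $\mathcal X_0$. Here $c$ and $C$ depend only on $m$.

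*Proof:* We prove (a) first. Fix the algorithm's internal randomness. There are $K$ independent epochs of $S^m\tau k/2$ slots each, and the last is extended to time $T$.

*Step 1: Losses.* Let $h=1/(4rS)$ and $\kappa=16\delta/h^2=256\delta r^2S^2\le256$. To each site $\omega\in\{0,\dots,S-1\}^m$, assign the *cluster*
$$\{h(4r\omega+r\mathbf 1+o):o\in\{-r,\dots,r\}^m\}\subset[0,1]^m .$$
Distinct clusters are at distance at least $2rh$. Let $\mathcal A$ be their union.

A decision is $x=(y,z)$, where $z$ has one block $z_{a,i}\in\mathbb R^{n'}$ for each $a\in\mathcal A$ and $i\le k$. Set
$$\mathcal X_0=[0,2]^m\times\{z:\|z\|\le1,\ \|z_{a,i}\|\le k^{-1/2}\ \ \forall a,i\},\qquad g(x)=-y .$$
In each epoch, draw independent unit vectors $v_{a,i}$ supported on the corresponding blocks, with independent uniform entries $\pm1/\sqrt{n'}$. With $\vartheta=k^{-3/2}/4$, define
$$\varphi_a(z)=\max_{1\le i\le k}\{\langle v_{a,i},z\rangle-i\vartheta\},\qquad\tilde\varphi_a(z)=\min_{z'}\Big\{\varphi_a(z')+\frac2\vartheta\|z'-z\|^2\Big\}.$$
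The Moreau envelope $\tilde\varphi_a$ is convex, $1$-Lipschitz, and $(4/\vartheta)$-smooth. It lies between $\varphi_a-\vartheta/8$ and $\varphi_a$, and the minimizing $z'$ is within $\vartheta/4$ of $z$. Put $B_a=\delta(1+\sqrt k\,\tilde\varphi_a)$, so that $B_a<2\delta$ on $\mathcal X_0$.

Let $\rho(u)=\max_{0\le p\le1}\{pu-\delta p^2\}$. This function is $1$-Lipschitz, vanishes for $u\le0$, and equals $u^2/(4\delta)$ on $[0,2\delta]$. The loss of the epoch is
$$f(y,z)=\frac\kappa2\|y\|^2+\max_{a\in\mathcal A}\rho\Big(B_a(z)-\frac\kappa2\|y-a\|^2\Big). \tag{8}$$
It is convex, being a maximum over $a$ and $p\in[0,1]$ of convex functions.

Say that a decision *touches* $a$ if $\|y-a\|<h/2$. A decision touches at most one point, and the term for $a$ in (8) vanishes unless $a$ is touched. Differentiation then gives $\|\nabla f\|\le C$ and smoothness constant at most $4\kappa+17\delta k^2$. The maximum in (8) lies in $[0,\delta]$, which gives the variation bound.

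*Step 2: Arrivals.* In each epoch, draw a uniform site $\omega_0$ and independent uniform offsets $o_0,\dots,o_N\in\{-r,\dots,r\}^m$. Given $o_i$, each coordinate of $\omega_i$ independently attempts a unit move. It moves in the direction of the corresponding coordinate of $o_i$, with probability equal to that coordinate's absolute value divided by $4r$. Moves out of the box are blocked. This defines $\omega_{i+1}$. Put
$$a_i=h(4r\omega_i+r\mathbf 1+o_i).$$
Call $i<N$ *fresh* if $\omega_i\notin\{\omega_0,\dots,\omega_{i-1}\}$. Each fresh $i$, in order, receives a *phase* of $\tau k/2$ slots with $d_t=a_i$. The remaining slots of the epoch have $d_t=a_N$. Assumption 2 holds with $y=2\cdot\mathbf 1$.

Let $Z$ be the expected number of fresh indices. The coordinates of $\omega_i$ are independent stationary reflecting walks, whose probability of attempting each direction lies in $[\frac1{16},\frac1{12}]$. The $l$th eigenvalue of such a walk, $0\le l<S$, lies in $[0,e^{-l^2/(4S^2)}]$. Its normalized cosine eigenvectors have squared entries at most $2/S$. Hence its $i$-step return probability is at most $1/S+4/\sqrt i$.

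Once a site is reached, its expected number of visits before step $N$ is therefore at most
$$1+\sum_{1\le i<N}\Big(\frac1S+\frac4{\sqrt i}\Big)^m\le\frac{CN}{S^m},$$
by the choice of $N$. There are $N$ visits in all, so $Z\ge cS^m$.

*Step 3: Regret decomposition.* If $d_t=a$, the decision $(a,-k^{-1/2}\sum_iv_{a,i})$ is feasible and has $B_a\le0$. Thus $f_t(x_t^\star)\le\frac\kappa2\|d_t\|^2$. Define
$$\Gamma_t=\frac\kappa2\|y_t-d_t\|^2+\max_a\rho\Big(B_a(z_t)-\frac\kappa2\|y_t-a\|^2\Big)\ge0 .$$
Since $d_t\succeq0$ and $d_t-y_t\preceq q_t-q_{t-1}$,
$$f_t(x_t)-f_t(x_t^\star)\ge\Gamma_t-\kappa\langle d_t,q_t-q_{t-1}\rangle. \tag{9}$$

*Step 4: Hidden directions.* Divide time into *frames* of $\tau$ slots. Decisions in a frame depend only on feedback from earlier frames. Let $p_a$ count the earlier frames of the current epoch in which $a$ was touched, and call $v_{a,i}$ *hidden* if $i>p_a$. Let $\mathcal E$ be the event that $|\langle v_{a,i},z_t\rangle|\le\vartheta/8$ in every slot, for every vector hidden in that slot.

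Consider a modified run in which a decision touching $a$ is answered with $\varphi_a$ truncated to the indices $i\le p_a+1$. In that run, the hidden vectors can be drawn after the decisions of the frame are fixed. By Hoeffding's inequality, $\mathcal E$ fails there with probability at most
$$\eta=2T|\mathcal A|k\,e^{-n'\vartheta^2/128}.$$
On $\mathcal E$, truncation does not change $\varphi_a$ within distance $3\vartheta/8$ of $z_t$. It therefore changes neither the value nor the gradient of $\tilde\varphi_a$ at $z_t$, and the two runs coincide. Thus $\Pr(\mathcal E)\ge1-\eta$ in the true run. We take $n'$ large enough that $\eta T\le10^{-3}$.

*Step 5: Cost of learning.* Consider one epoch, and let $\Sigma$ be its expected sum of $\Gamma_t$. Call a slot *foreign* if it touches a point outside the cluster of $d_t$. In such a slot, $\|y_t-d_t\|\ge\frac32rh$, so $\Gamma_t\ge18\delta r^2$. If $F$ is the expected number of foreign slots, then
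$$\Sigma\ge18\delta r^2F. \tag{10}$$

At the start of a phase, call a point of its cluster *prepared* if it has been touched at least $k/2$ times in the epoch. All those touches were foreign, and different phases have different clusters. The offset $o_i$ is independent of $\omega_i$ and of the preceding play. Hence the expected number of phases whose arrival $a_i$ is prepared is at most $2F/(k(2r+1)^m)$.

If $a_i$ is not prepared, then $v_{a_i,k}$ stays hidden for the $k/2$ frames of the phase. On $\mathcal E$, this gives $\tilde\varphi_{a_i}(z_t)\ge-2k\vartheta$, that is, $B_{a_i}(z_t)\ge\delta/2$. Since $\rho$ is $1$-Lipschitz, $\Gamma_t\ge\rho(\delta/2)=\delta/16$ throughout the phase. Therefore
$$\Sigma\ge\frac{\delta\tau k}{32}\Big(Z-\frac{2F}{k(2r+1)^m}\Big)-\eta\delta T .$$
As $\tau\le(2r)^{m+2}$, the term containing $F$ is at most $\delta r^2F/4$, which is at most $\Sigma/72$ by (10). Since $Z\ge\max\{1,cS^m\}$, we conclude that $\Sigma\ge c\delta\tau kS^m$.

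*Step 6: Gain from queueing.* Let $q^{(i)}$ be the queue after all phases of the epoch with index at most $i$. Summation by parts over the epoch gives
$$\sum_t\langle d_t,q_t-q_{t-1}\rangle\le mW+\sum_{i<N}\langle a_i-a_{i+1},q^{(i)}\rangle .$$
Condition on the losses, the earlier epochs, and $(\omega_j,o_j)_{j\le i}$. These determine $q^{(i)}$. The attempted move has conditional mean $o_i/(4r)$, and $o_{i+1}$ has mean zero. Hence $a_i-a_{i+1}$ has the same conditional mean as $\zeta_i/S$, where $\zeta_i$ is the blocked part of the move.

By stationarity, $\mathbb E\|\zeta_i\|_1\le m/S$. Since $N\ge S^2$,
$$\kappa\,\mathbb E\sum_t\langle d_t,q_t-q_{t-1}\rangle\le\kappa mW\Big(1+\frac N{S^2}\Big)\le512\,m\delta\tau_mWN .$$
Summing (9) over the $K$ epochs proves (a).

For (b), take $\mathcal A=\{0\}$, $h=1$, and $d_t=0$, with one phase per epoch. The queue term in (9) vanishes, and no point is prepared. Steps 4 and 5 give $\Gamma_t\ge\delta/16$ in all $K\tau k/2$ phase slots on $\mathcal E$. ∎

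To state the rates, put $\tau_0=\tau$ and define, for $j\in\{0,m\}$,
$$\mu_j=\max\Big\{\Big(\frac{\tau_j}T\Big)^{\frac2{j+4}},\Big(\frac{\tau_jV}T\Big)^{\frac2{j+6}}\Big\},\qquad\mu=\min\{1,\max\{\mu_0,\mu_m\}\}.$$
Equivalently, $\mu_j$ is the solution $\delta$ of
$$\tau_j\,\delta^{-(j+4)/2}\max\{1,V/\delta\}=T, \tag{11}$$
whose left side decreases in $\delta$.

**Theorem 6.** Let $G\ge2\sqrt m\,\epsilon$. Fix $A>0$, on which the constants may also depend.

(i) Every randomized algorithm that guarantees $\mathrm{BL}(T)\le A\tau/\mu$ has expected dynamic regret $\Omega(\mu T)$ on some instance satisfying Assumptions 1–4.

(ii) If $m\ge3$ and $\tau\le\sqrt T$, every randomized algorithm that guarantees $\mathrm{BL}(T)\le A\tau$ in the smooth case has expected dynamic regret $\Omega(T(\tau_m/T)^{2/(m+1)})$ on some smooth instance.

*Proof:* Rescaling decisions, constraints, and losses by constants fits the instances of Lemma 5 to the given $D,R,G,\epsilon$. The losses need only be scaled down. For $0<u\le1$, let $k(u)=2\lceil u^{-2}/2\rceil\in[u^{-2},2u^{-2}]$.

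(i) First take $k=k(\min\{1,\mu_0\})$ and $\delta=k^{-1/2}$, so that $\tau k\le2T$. Let
$$K=\min\{\lfloor2T/(\tau k)\rfloor,\ 1+\lfloor V/\delta\rfloor\}.$$
By (11), $K\tau k\ge T$, and Lemma 5(b) gives regret $\Omega(T\min\{1,\mu_0\})$.

It remains to treat $c_1\mu_m>\mu_0$, for a small constant $c_1\le1$. Comparing (11) for $j=0$ and $j=m$ at $\delta=\mu_m$ shows that $\mu_m\tau_m<1$. In particular, $\mu=\mu_m$. Take $k=k(c_1\mu)$, $\delta=k^{-1/2}$, and
$$S=\Big\lfloor\min\Big\{\Big(\frac{2T}{\tau k}\Big)^{\frac1m},\frac1{\sqrt{\delta\tau_m}}\Big\}\Big\rfloor,\qquad K=\min\Big\{\Big\lfloor\frac{2T}{\tau kS^m}\Big\rfloor,1+\Big\lfloor\frac V\delta\Big\rfloor\Big\}.$$
Both are at least one. If either minimum is attained by its first argument, then $KS^m\tau k\ge2^{-m}T$. Otherwise, the same bound follows from (11) and $\delta\le\mu_m$. Finally,
$$\tau_mWN\le\frac W\delta S^m\le Ac_1\tau kS^m .$$
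For small $c_1$, Lemma 5(a) gives regret $\Omega(\delta T)=\Omega(\mu T)$.

(ii) Let $\nu=(\tau_m/T)^{2/(m+1)}$. Since $T\ge\tau^2=\tau_m^{m+2}$, we have $\nu\le\min\{\tau_m^{-2},T^{-2/(m+2)}\}$. For a large constant $C_1\ge1$, take
$$K=1,\qquad k=2\lceil C_1\nu^{-1/2}\rceil,\qquad\delta=k^{-2},\qquad S=\lfloor(2T/(\tau k))^{1/m}\rfloor .$$
The identity $T\sqrt\nu/\tau=(\nu\tau_m)^{-m/2}$ gives $\delta\tau_mS^2\le1$. Its right side is at least $\nu^{-m/4}$, so $S\ge1$ once $T$ exceeds a constant. The loss is fixed and $C$-smooth.

Since $N=S^m$ and $k\ge2C_1\tau_m$, the negative term in Lemma 5(a) is at most half the positive term for large $C_1$. The regret is then $\Omega(\nu T)$. For bounded $T$, use Lemma 5(b) with $K=1$, $k=2$, and $\delta=1/4$. ∎

### D. Discussion on the Bounds

Assume $G\ge2\sqrt m\,\epsilon$, and consider algorithms that guarantee $\mathrm{BL}(T)\le A\tau$ for a constant $A\ge3G$. The worst case is taken over all dimensions $n$.

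**Corollary 7.** *Minimax regret:* The minimax dynamic regret is $\Theta(\mu T)$. In the smooth case with $m\ge3$ and $\tau\le\sqrt T$, it is $\Theta(T(\tau_m/T)^{2/(m+1)})$.

*Proof:* The regret is always at most $DRT$, which covers $\mu=1$. If $\mu<1$, take
$$H=\lceil\max\{\tau\mu^{-2},\ \tau_m\mu^{-(m+4)/2}\}\rceil .$$
By (11), $\tau\le H\le T$ and $HV\le2\mu T$, so (4) is $O(\mu T)$. In (5), the second term is at least $\tau_m^m\ge\tau$ when $T\ge\tau^2$. Theorem 6 supplies the lower bounds. ∎

**Corollary 8.** *Interleaving is suboptimal:* Let $V=0$ and let $\tau$ divide $T$. Interleaving $\tau$ independent copies of any one-slot algorithm with $O(1)$ backlog has worst-case regret $\Omega(T(\tau/T)^{2/(m+4)})$. For $T\ge\tau\tau_m^2$, this exceeds the optimum by a factor $\Omega(\tau^{2m/((m+2)(m+4))})$.

*Proof:* Apply Theorem 6(i) with delay one and horizon $T/\tau$, and repeat each slot of the resulting instance $\tau$ times. Every copy then faces that instance. When $T\ge\tau\tau_m^2$, we have $\mu=\mu_m$, which gives the ratio. ∎

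For example, with two queues and $T\ge\tau^2$, interleaving costs at least order $\tau^{1/3}T^{2/3}$, whereas the optimum is $\Theta(\tau^{1/6}T^{2/3})$.

**Remark 1.** Backlog of order $\tau$ is unavoidable in general. Take $\mathcal X_0=[-1,1]$ and $g_t(x)=(x-a-\frac12,\ a-x-\frac12)$ with unknown $a=\pm1$. For one of the two signs, a queue reaches $\tau/2$ before any feedback arrives.

**Remark 2.** The gradient-only feedback of [1] is what makes the problem difficult. If the entire loss were revealed, playing $x_{t-\tau}^\star$ would give regret $O(\tau(1+V))$.

**Remark 3.** The hard instances have dimension polynomial in $T$, and the lower bounds concern backlog rather than violation at time $T$ alone. The upper-bound constants grow at least exponentially in $m$. The bound $V$ is needed only to choose $H$.

## V. Application to Network Resource Allocation

The network in [1] has $J$ scheduling nodes, which receive data, and a set of processing nodes. Its constraint is $\mathbf Cx+d_t\preceq0$, where $\mathbf C$ describes the topology. The rows for the processing nodes have no external arrivals, so they can be included in $\mathcal X_0$. This leaves $m=J$.

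Under Assumptions 1–4, PR-OCO keeps every queue at $O(\tau)$ for every arrival sequence. For fixed $\tau$, its dynamic regret is sublinear whenever $V=o(T)$. The transmission and processing costs in [1] are smooth. If their parameters are fixed but unknown and $J\ge2$, then (5) gives regret
$$O\Big(\tau+\tau^{\frac4{(J+1)(J+2)}}\,T^{\frac{J-1}{J+1}}\Big),$$
with no knowledge of $T$ or of the traffic statistics. This is a worst-case guarantee, and we have not run simulations. It does not cover cost parameters that are redrawn in every slot, for which $V$ is linear.

## VI. Conclusions

We have determined the price of feedback delay for tracking per-slot optimizers under arbitrary arrivals with $O(\tau)$ backlog. The regret already present without constraints pays the full delay $\tau$. The additional regret caused by the arrivals pays only $\tau^{2/(m+2)}$, because neighboring queue states can be learned in parallel. Our results do not settle the delay dependence for backlog budgets far above $\tau/\mu$, or for smooth losses with $m\le2$ or $\tau>\sqrt T$.
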